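# Sufficient Forecasting With Unknown Factor Dynamics: Serial Dependence Replaces the Linearity and Coverage Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sufficient forecasting (SF) extracts a few predictive indices from many factors. Its theory relies on a linearity condition for the factor distribution and a coverage condition for the forecasting function. This article shows that serial dependence can replace both. First, we construct a convex criterion, based on increments of the target and the factors, whose near-minimizers locate every forecasting direction. Second, we show that the criterion can be minimized from data when the factors are sufficiently persistent, or when they follow a reversible diffusion observed at any fixed interval. Their distribution, drift, and volatility are unknown and are never estimated. Third, we obtain a polynomial-time forecast whose mean squared error is $K/T+T^{-2s/(2s+L)}+1/p$ up to logarithms, for $T$ periods, $p$ predictors, $K$ factors, $L$ indices, and a forecasting function of smoothness $s$. Fourth, a low-degree lower bound shows that the required persistence must depend on the roughness of the forecasting function.

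**KEYWORDS:** Convex optimization; Factor models; Forecasting; Linearity condition; Multi-index models; Serial dependence

## 1. Introduction

Factor models are a standard tool for forecasting one series from a large panel (Stock and Watson 2002). To allow an unknown nonlinear relation between the target and the factors, Fan, Xue, and Yao (2017) introduced sufficient forecasting (SF), which applies sliced inverse regression (Li 1991) to principal components. The linearity condition keeps the resulting directions inside the central subspace, and the coverage condition makes them fill it.

Yu, Yao, and Xue (2022) drew attention to the cost of both conditions. They noted that linearity can force time reversibility, and appealed to Hall and Li (1993) to relax it as the number of factors $K$ diverges. They left the relaxation of coverage open. Luo et al. (2022) weakened coverage through higher inverse moments, at the price of a further condition on the factor distribution.

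However, the Hall–Li theorem and its refinements (Steinberger and Leeb 2018) concern most directions, and not a given one. Appending independent Gaussian factors to a nonelliptical pair increases $K$ and leaves the bias of inverse regression unchanged. Methods that avoid linearity (Hristache et al. 2001; Xia et al. 2002; Li and Dong 2009; Ma and Zhu 2012) use $K$-dimensional smoothing or a nonconvex search, and were developed for fixed $K$. There is also a computational obstacle. With independent Gaussian regressors, for every $k$ there is a smooth link for which efficient statistical query and low-degree methods need about $K^{k/2}$ observations (Damian et al. 2024; Damian, Lee, and Bruna 2025). In this article, we use the time ordering of the data to overcome these difficulties with a sample size nearly linear in $K$.

First, we introduce a convex criterion that compares changes in the target with a quadratic form in the changes of the factors. Proposition 2.1 shows that each near-minimizer yields a subspace of bounded dimension that almost contains the central subspace. The proof is a change of measure and uses no symmetry of the factors. Differences of observations appear in contour regression (Li, Zha, and Chiaromonte 2005), and an exponential loss over positive semidefinite matrices appears in metric learning (Shen et al. 2012).

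Second, we connect the criterion to observable lags. For persistent factors, adjacent observations suffice, and the dynamics may be nonlinear, non-Markov, and irreversible. For reversible diffusions, no persistence threshold is needed, because a signed combination of observed lags reproduces an unobserved short lag. This is a quantitative use of the fact that reversible processes have no aliasing (Hansen and Scheinkman 1995).

Third, we refine the subspace by convex least squares. Our main result, Theorem 3.2, gives the minimax rate up to logarithms, in polynomial time, for every choice of forecasting directions. Dependent inputs are known to help in learning functions of discrete variables from random walks (Bshouty et al. 2005; Kanade and Mossel 2015; Cornacchia, Mikulincer, and Mossel 2026). To our knowledge, no earlier result covers hidden directions, a general smooth link, and an unknown non-Gaussian design at this sample size.

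Fourth, we show that serial dependence alone is not enough. At arbitrarily high persistence, Theorem 4.1 gives non-Gaussian factors and a smooth link for which the $K^{k/2}$ obstacle remains.

Section 2 develops the criterion, and Section 3 gives the estimator and its rate. Section 4 presents the lower bound, and Section 5 concludes. All proofs are in the supplementary materials that follow.

## 2. Revisiting Sufficient Forecasting Through Increments

Section 2.1 states the model. Sections 2.2 and 2.3 introduce the criterion and relate it to the observed series.

### 2.1. The Forecasting Model

We observe $(x_t,y_{t+1})$, $1\le t\le T$, from

$$x_t=Bf_t+u_t,\qquad y_{t+1}=g(\Phi'f_t)+\epsilon_{t+1}. \tag{2.1}$$

Here $x_t\in\mathbb R^p$, the latent process $f_t\in\mathbb R^K$ is strictly stationary with mean zero and covariance $I_K$, and $\Phi'\Phi=I_L$. Write $z_t=\Phi'f_t$.

Fix integers $L\ge1$ and $s\ge2$ and a number $\kappa\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $(L,s,\kappa)$. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms. The letter $v$ always denotes an arbitrary unit vector in $\mathbb R^K$.

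Throughout, $g$ is $s$ times continuously differentiable, and

$$g\text{ and its directional derivatives up to order }s\text{ are bounded by }\kappa,\qquad E\{\nabla g(z_t)\nabla g(z_t)'\}\succeq I_L/\kappa. \tag{2.2}$$

The last inequality says that no index is redundant. It places no requirement on inverse moments, so symmetric and oscillating links are allowed. We also suppose that

$$E\exp\{(v'f_t)^2/\kappa\}\le2. \tag{2.3}$$

### 2.2. A Convex Criterion

Let $\lambda\ge L$ be an integer and let $0<h\le\lambda^{-2}$. Consider two random vectors $f$ and $f^\circ$, each distributed as $f_t$ under a probability $\mathbb P$, and put $\eta=(f^\circ-f)/\sqrt h$.

**Definition 2.1.** The pair $(f,f^\circ)$ is a *short step* if, for every measurable $w=w(f)\in\mathbb R^K$ with $|w|\le\lambda$, there is a probability $\mathbb Q$ that preserves the law of $f$ and satisfies

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\kappa E|w|^2,\qquad E_{\mathbb Q}\{v'(\eta-w)\}^2\le4\kappa. \tag{2.4}$$

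Thus a short step can be pushed in any direction at a quadratic cost in Kullback–Leibler divergence. On $\mathcal M=\{M\succeq0:\operatorname{tr}M=\lambda\}$, define the convex function

$$\Psi(M)=E\exp\Big[\frac{\lambda}{\sqrt h}\{g(\Phi'f^\circ)-g(\Phi'f)\}-\eta'M\eta\Big]. \tag{2.5}$$

Its gradient is $-S(M)$, where $S(M)$ is the same expectation with the integrand multiplied by $\eta\eta'$. Let $\mathcal V(M)$ be the span of the $\min(\lambda,K)$ leading eigenvectors of $M$, and let $\Pi_M$ be the projection onto its orthogonal complement.

**Proposition 2.1.** *For a short step, $\min_{\mathcal M}\log\Psi\le C\lambda$, and every $M\in\mathcal M$ satisfies*

$$\log\Psi(M)\ge c\lambda^2\|\Pi_M\Phi\|_F^2-C\lambda.$$

*In particular, $\Psi(M)\le\min_{\mathcal M}\Psi+1$ implies $\|\Pi_M\Phi\|_F^2\le C/\lambda$.*

The two powers of $\lambda$ explain the result. Dependence among the factors may reward weight on irrelevant directions, but the trace constraint limits that reward to order $\lambda$. Missing a relevant direction costs order $\lambda^2$. The space $\mathcal V(M)$ may contain spurious directions, which are easy to remove because its dimension does not grow with $K$.

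### 2.3. Connection to Observable Lags

We consider two alternative conditions on the dynamics.

**Condition P (Persistence).** For a fixed $h\in(0,1]$, the increment $\eta_t=(f_{t+1}-f_t)/\sqrt h$ satisfies $E(v'\eta_t)^2\le\kappa$ and, almost surely,

$$\mathrm{KL}\{\operatorname{law}(\eta_t+w\mid f_t)\,\|\,\operatorname{law}(\eta_t\mid f_t)\}\le\kappa|w|^2\quad\text{for all }w\in\mathbb R^K.$$

**Condition R (Reversible diffusion).** For a fixed $\tau>0$, $f_t=f(t\tau)$, where $f(\cdot)$ is a stationary reversible Markov process solving

$$df(r)=\mu(f(r))\,dr+\sigma(f(r))\,dZ_r.$$

Here $Z$ is a $K$-dimensional Brownian motion, $I_K/\kappa\preceq\sigma\sigma'\preceq\kappa I_K$, and $E\{v'\mu(f_t)\}^4\le\kappa$.

Let $S_j(M)$ be defined as $S(M)$, with the same $h$, for the pair $(f_t,f_{t+j})$.

**Proposition 2.2.**

*(i) Under Condition P with $h\le\lambda^{-2}$, the pair $(f_t,f_{t+1})$ is a short step, and $S=S_1$.*

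*(ii) Under Condition R, put $h=\min(\tau,e^{-\kappa\lambda^2})$. Then $(f(0),f(h))$ is a short step, and for all real $c_1,\dots,c_n$,*

$$\sup_{M\in\mathcal M}\Big\|S(M)-\sum_{j=1}^nc_jS_j(M)\Big\|\le\frac Ch\,e^{2\kappa\lambda/\sqrt h}\max_{0\le x\le1}\Big|x^{h/\tau}-\sum_{j=1}^nc_jx^j\Big|. \tag{2.6}$$

By the Weierstrass theorem, the right side can be made arbitrarily small. The weights that do so depend on neither $K$, $\mu$, nor $\sigma$.

## 3. Nonparametric Estimation

We list the remaining assumptions in Section 3.1, estimate the directions in Section 3.2, and construct the forecast in Section 3.3.

### 3.1. Assumptions

We let $p,T\to\infty$ with $K\log^2T=o(T)$. The data-generating process may change with $T$, provided that the constants in the assumptions do not.

**Assumption 3.1 (Factors).**

(i) The $\beta$-mixing coefficients of $\{f_t\}$ satisfy $\beta(j)\le AK^A\rho^j$ for some $A>0$ and $\rho\in(0,1)$.

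(ii) The vector $f_t$ has a weakly differentiable density $\pi$ with $E\{v'\nabla\log\pi(f_t)\}^2\le\kappa$.

**Assumption 3.2 (Loadings and errors).**

(i) $B'B\succeq(p/\kappa)I_K$.

(ii) The process $(f_t,u_t)$ is stationary, $\|Eu_tu_t'\|\le\kappa$, and $U=(u_1,\dots,u_T)$ satisfies $\|U\|=O_p(\sqrt p+\sqrt T)$.

(iii) The $\epsilon_t$ are iid, centered, and independent of $\{(f_t,u_t)\}$, with $E\exp(\epsilon_t^2/\kappa)\le2$.

**Remark 3.1.** For an example, fix $a\in(0,1)$ and let $f_t=aG_t+(1-a^2)^{1/2}N_t$, where $G_t$ is a standard Gaussian autoregression with coefficient $\sqrt{1-h}$. Let $N_t$ be any independent standardized stationary process that satisfies (2.3), Assumption 3.1(i), and $\|\operatorname{cov}(N_{t+1}-N_t)\|=O(h)$. It may be a non-Gaussian autoregression, or it may be redrawn from an arbitrary standardized sub-Gaussian law with probability $h$ in each period. Convexity of the divergence and of Fisher information gives Condition P and Assumption 3.1(ii), with $\kappa$ free of $h$ and $K$. For Condition R, an example is the Langevin diffusion of any standardized density whose negative log-Hessian lies between two fixed positive multiples of $I_K$.

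### 3.2. Asymptotic Properties of Estimated Directions

Let $X=(x_1,\dots,x_T)$. Collect its $K$ largest singular values in a diagonal matrix $D_K$ and the corresponding left singular vectors in $E_K$. The principal components are $\hat f_t=\hat\Lambda x_t$, where $\hat\Lambda=\sqrt T D_K^{-1}E_K'$. They estimate $Of_t$, where $O$ is the orthogonal polar factor of $\hat\Lambda B$.

Given lag weights $c_1,\dots,c_n$ and a clipping level $b$, put

$$\hat\eta_{tj}=\frac{\hat f_{t+j}-\hat f_t}{\sqrt h},\qquad \nu_{tj}=\min\Big[b,\ \exp\Big\{\frac{\lambda(y_{t+j+1}-y_{t+1})}{\sqrt h}\Big\}\Big],$$

$$\hat S(M)=\sum_{j=1}^n\frac{c_j}{T-n}\sum_{t=1}^{T-n}\nu_{tj}\exp(-\hat\eta_{tj}'M\hat\eta_{tj})\,\hat\eta_{tj}\hat\eta_{tj}'.$$

Under Condition P we take $n=c_1=1$. We minimize (2.5) by the conditional gradient method (Hazan 2008; Jaggi 2013), which needs only an approximate gradient.

> **Algorithm 1. Initial subspace**
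>
> **Input:** the data and the constants $\lambda,h,c_1,\dots,c_n,b,N$.
>
> (1) Choose any $M_0\in\mathcal M$ of rank one.
>
> (2) For $k=0,\dots,N-1$, let $v_k$ be a unit eigenvector for the largest eigenvalue of $\hat S(M_k)$. Set $M_{k+1}=(1-\alpha_k)M_k+\alpha_k\lambda v_kv_k'$, where $\alpha_k=2/(k+2)$.
>
> **Output:** $\mathcal V(M_N)$.

**Theorem 3.1.** *Suppose that (2.1)–(2.3) and Assumptions 3.1 and 3.2 hold. Fix an integer $\lambda\ge L$. Assume either Condition P with $h\le\lambda^{-2}$, or Condition R with $h$ as in Proposition 2.2. There are constants $n,c_1,\dots,c_n,b,N$, depending only on $(L,s,\kappa,\lambda)$ and on $h$ or $\tau$, such that with probability tending to one,*

$$\|\Pi_{M_N}O\Phi\|_F^2\le C/\lambda.$$

### 3.3. Estimation of the Forecasting Function

Put $\ell=T^{-1/(2s+L)}$. Consider the tensor-product B-splines of degree $s+1$ on the grid $\ell\mathbb Z^L$ whose supports meet $[-3\log T,3\log T]^L$. There are $J=O(\ell^{-L}\log^LT)$ of them. Let $\mathcal G$ consist of their linear combinations whose coefficient arrays, extended by zero, have all differences of order $j=0,1,2$ bounded by $C_0\ell^j$. Here $C_0=C_0(L,s,\kappa)$ is a sufficiently large constant. The set $\mathcal G$ is a polytope.

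A *frame* is a $K\times L$ matrix $W$ with $W'W=I_L$. For a frame $W$, let $\varphi_W\in\mathcal G$ minimize $\sum_t\{y_{t+1}-\varphi(W'\hat f_t)\}^2$, and call the minimum $\mathrm{RSS}(W)$.

> **Algorithm 2. Directions and forecasting function**
>
> (1) Take a minimal $\lambda^{-1/2}$-net, in Frobenius norm, of the frames with columns in $\mathcal V(M_N)$. Let $W_0$ minimize RSS over the net.
>
> (2) For $k=0,\dots,\lceil\log_2T\rceil$, put $r_k=2^{-k}\lambda^{-1/4}$ and solve
> $$\min_{\psi\in\mathcal G,\ \|\Delta\|_F\le2r_k}\ \sum_t\big\{y_{t+1}-\psi(W_k'\hat f_t)-\nabla\varphi_{W_k}(W_k'\hat f_t)'\Delta'\hat f_t\big\}^2.$$
> Let $W_{k+1}$ be a frame with the same column space as $W_k+\Delta$.
>
> **Output:** the iterate $\hat\Phi$ with the smallest RSS, and $\hat g=\varphi_{\hat\Phi}$.

Step (2) is a Gauss–Newton iteration, related to the alternating scheme of Xia et al. (2002). The size of the net does not grow with $K$. The whole procedure therefore uses a bounded number of matrix decompositions and $O(\log T)$ convex least squares problems, and it runs in time polynomial in $p$ and $T$.

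Define

$$\omega^2=\frac{K\log^2T}{T}+T^{-2s/(2s+L)}\log^{L+2}T+\frac1p.$$

**Theorem 3.2.** *There is an integer $\lambda=\lambda(L,s,\kappa)$ with the following property. Suppose that (2.1)–(2.3) and Assumptions 3.1 and 3.2 hold, together with either Condition P for some $h\le\lambda^{-2}$ or Condition R for any $\tau>0$. With the tuning constants of Theorem 3.1,*

$$\|\hat\Phi\hat\Phi'-O\Phi\Phi'O'\|_F=O_p(\omega),\qquad E^*\big\{\hat g(\hat\Phi'\hat\Lambda x^*)-g(\Phi'f^*)\big\}^2=O_p(\omega^2),$$

*where $E^*$ averages over an independent copy $(x^*,f^*)$ of $(x_t,f_t)$.*

**Remark 3.2.** Both $h$ and $\tau$ stay fixed, so this is not an infill or local-to-unity limit. For comparison, the rate for the directions in Theorem 3.1 of Yu, Yao, and Xue (2022) is $K^{3/2}/p^{1/2}+K/T^{1/2}$, under linearity and coverage. The two sets of assumptions are not nested. Our tail, mixing, and error conditions are stronger, and we need Condition P or R.

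**Remark 3.3.** Apart from logarithms, the forecasting rate cannot be improved over our class of models. With Gaussian autoregressive factors and normal errors, the divergence between two choices of $(g,\Phi)$ is the same as for independent observations. The usual Fano bounds of orders $K/T$ and $T^{-2s/(2s+L)}$ (Stone 1982) therefore apply even if the factors are observed. If also $B'B=pI_K$ and $u_t$ is standard normal and independent of $f_t$, then $\operatorname{cov}(z_t\mid x_t)=I_L/(p+1)$, which accounts for the last term.

## 4. A Limit to the Benefit of Serial Dependence

The persistence threshold in Theorem 3.2 depends on the bound for the derivatives of $g$. We now show that such dependence is needed within the low-degree framework (Kunisky, Wein, and Bandeira 2019). An accurate forecast would reveal, on held-out data, that the target depends on the factors. We therefore study that easier testing problem, and we let the factors be observed.

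**Theorem 4.1.** *Fix integers $m\ge1$ and $k\ge3$. There are a smooth link $g$ and, for every $K$ and unit vector $\theta\in\mathbb R^K$, a factor process such that (2.2), (2.3), Assumption 3.1, and Condition P hold with $\Phi=\theta$ and $h=1/m$. The constants are free of $K$, and only the derivative bounds and the mixing constants depend on $m$.*

*Let $\mathbb P_1$ be the law of $(f_t,y_{t+1})_{t\le T}$ with standard normal errors and $\theta$ uniform on the sphere. Under $\mathbb P_0$, let the targets have the same joint law, and let the factors be an independent Gaussian process with the same autocovariances. If $DT^{2/k}/K\to0$, then*

$$\sup_Q\frac{|E_1Q-E_0Q|}{\{\operatorname{var}_0(Q)\}^{1/2}}\to0.$$

*The supremum is over all nonconstant statistics $Q$ that are polynomials of degree at most $D$ in the factors, with coefficients that are square-integrable functions of the targets.*

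This is an unconditional statement about polynomial tests. As usual, it is evidence for, and not a proof of, hardness for all efficient algorithms.

## 5. Conclusion

This article shows that the dynamics of the factors can do the work of the linearity and coverage conditions. For persistent factors and for reversible diffusions, a convex criterion reduces the problem to bounded dimension. A local refinement then attains the minimax rate up to logarithms, with nearly as many factors as time periods.

The guarantee concerns the dependence on $K$, $p$, and $T$. The tuning constants in our proof use $\kappa$ and $h$ or $\tau$, and they are very large, especially under Condition R. We make no claim about finite-sample performance. Data-driven tuning and a diverging number of indices remain open.

## Supplementary Materials

### A.1. Proof of Proposition 2.1

For $M=\lambda\Phi\Phi'/L$, the exponent in (2.5) is at most $\lambda(\kappa|\Phi'\eta|-|\Phi'\eta|^2/L)\le\lambda L\kappa^2/4$. This proves the upper bound.

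Now fix $M\in\mathcal M$, and put

$$\gamma=\Phi\nabla g(\Phi'f),\qquad w=\frac{\lambda}{8\kappa}\Pi_M\gamma,\qquad\zeta=\eta-w.$$

Since $|w|\le\lambda$, Definition 2.1 provides a probability $\mathbb Q$. By (2.2),

$$\frac{g(\Phi'f^\circ)-g(\Phi'f)}{\sqrt h}\ge\gamma'w-\frac{\kappa\sqrt h}{2}|w|^2-\kappa|\Phi'\zeta|.$$

The eigenvalues of $M$ on the range of $\Pi_M$ are at most one, because $\operatorname{tr}M=\lambda$. Hence $\eta'M\eta\le2|w|^2+2\zeta'M\zeta$. By (2.4), $E_{\mathbb Q}|\Phi'\zeta|\le2\sqrt{\kappa L}$ and $E_{\mathbb Q}\zeta'M\zeta\le4\kappa\lambda$.

Apply the Gibbs inequality $\log Ee^Y\ge E_{\mathbb Q}Y-\mathrm{KL}(\mathbb Q\|\mathbb P)$ to the exponent in (2.5). Since $\lambda\sqrt h\le1$ and $\kappa/2+2+\kappa\le4\kappa$,

$$\log\Psi(M)\ge E(\lambda\gamma'w-4\kappa|w|^2)-C\lambda=\frac{\lambda^2}{16\kappa}E|\Pi_M\gamma|^2-C\lambda.$$

By (2.2), $E|\Pi_M\gamma|^2\ge\|\Pi_M\Phi\|_F^2/\kappa$. The last assertion follows from $\log(e^{C\lambda}+1)\le C\lambda+1$. ∎

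### A.2. Proof of Proposition 2.2

For (i), let $\mathbb Q$ be the law of $(f_t,f_{t+1}+\sqrt h\,w(f_t))$. The chain rule for the divergence gives (2.4).

For (ii), note that $h\le\lambda^{-2}$. Put $\vartheta_r=\sigma(f(r))^{-1}w(f(0))/\sqrt h$, so that $\int_0^h|\vartheta_r|^2dr\le\kappa|w|^2\le\kappa\lambda^2$. Define $d\mathbb Q=\mathcal E\,d\mathbb P$, where

$$\mathcal E=\exp\Big(\int_0^h\vartheta_r'\,dZ_r-\frac12\int_0^h|\vartheta_r|^2dr\Big).$$

Then $E\{\mathcal E\mid f(0)\}=1$ and $E\mathcal E^2\le e^{\kappa\lambda^2}$. By Girsanov's theorem, $\tilde Z_r=Z_r-\int_0^r\vartheta_u\,du$ is a Brownian motion under $\mathbb Q$, and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa E|w|^2/2$. Moreover,

$$v'(\eta-w)=h^{-1/2}\int_0^hv'\sigma(f(r))\,d\tilde Z_r+h^{-1/2}\int_0^hv'\mu(f(r))\,dr.$$

Under $\mathbb Q$, the first term has second moment at most $\kappa$. By the Cauchy–Schwarz and Minkowski inequalities, the second has second moment at most $e^{\kappa\lambda^2/2}h\sqrt\kappa\le\kappa$. This proves (2.4).

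Let $P_r$ be the transition semigroup on the $L^2$ space of the stationary law. It is a strongly continuous semigroup of self-adjoint contractions, so $0\preceq P_\tau\preceq I$ and $P_h=P_\tau^{h/\tau}$. By the spectral theorem, $\|P_h-\sum_jc_jP_{j\tau}\|$ is at most the maximum in (2.6).

For $u\sim N(0,2M/h)$, we have $\exp(-\eta'M\eta)=E_u\exp\{iu'(f^\circ-f)\}$. Set $\chi_u(x)=\exp\{\lambda g(\Phi'x)/\sqrt h+iu'x\}$. The integrand of $v'S(M)v$ then equals

$$\frac1hE_u\sum_{l=0}^2\binom2l\Big\{\frac{(-v'f)^l}{\chi_u(f)}\Big\}\Big\{(v'f^\circ)^{2-l}\chi_u(f^\circ)\Big\}.$$

By (2.2) and (2.3), each factor in braces has $L^2$ norm at most $Ce^{\kappa\lambda/\sqrt h}$. Apply the operator bound to each product and average over $u$. This proves (2.6). ∎

### A.3. Uniform Convergence and Estimated Factors

Write $\|a\|_T^2=T^{-1}\sum_t|a_t|^2$ and $\|\cdot\|_2$ for the population $L^2$ norm. Fix any deterministic sequence $\delta\to0$ with $\omega/\delta\to0$. A quantity that is $O_p(\omega)$ is at most $\delta$ with probability tending to one. Conversely, a quantity that is at most $C\delta$ with probability tending to one, for every such sequence, is $O_p(\omega)$. This device keeps the constants $C$ free of $\lambda$, $h$, $\tau$, and the mixing rate.

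**Lemma A.1.** *Fix $n\ge0$ and let $\Xi_t=(f_{t+j},\epsilon_{t+j+1})_{0\le j\le n}$. Let the functions $\psi_\theta$ be indexed by a subset of a ball of radius $T^{O(1)}$ in dimension $O(K+J)$, with*

$$|\psi_\theta(\Xi)-\psi_{\tilde\theta}(\Xi)|\le T^{O(1)}(1+|\Xi|^2)\,|\theta-\tilde\theta|.$$

*(i) If the variables $\psi_\theta(\Xi_t)$ are uniformly subexponential, their sample means differ from their expectations by $O_p(\omega)$, uniformly in $\theta$.*

*(ii) If they are uniformly bounded, then with probability tending to one, $\|\psi_\theta\|_2\le2\|\psi_\theta\|_T+\delta$ and $\|\psi_\theta\|_T\le2\|\psi_\theta\|_2+\delta$ for all $\theta$.*

*Proof.* Split the dates into $q$ arithmetic progressions of step $q$, where $q$ is a large multiple of $\log T$. Along each progression, the law of the $\Xi_t$ is within total variation distance $T\beta(q-n)\le1/T$ of an iid sample (Yu 1994). That sample has size of order $T/\log T$.

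Take a parameter net whose mesh is a sufficiently large negative power of $T$. Its log-cardinality is $O((K+J)\log T)$. The discretization error is $O_p(1/T)$, because $E|\Xi_t|^2=O(K)$. Since $(K+J)\log^2T/T=O(\omega^2)$, Bernstein's inequality and a union bound over the net and the progressions give (i).

In case (ii), $\operatorname{var}(\psi_\theta^2)=O(\|\psi_\theta\|_2^2)$. The same argument gives $|\|\psi_\theta\|_T^2-\|\psi_\theta\|_2^2|\le\|\psi_\theta\|_2^2/2+O_p(\omega^2)$, uniformly in $\theta$. ∎

**Lemma A.2.** *With probability tending to one, the following hold for all $v$ and all $R\ge1$:*

$$\|v'(O'\hat f-f)\|_T\le\delta,\qquad E^*\{v'(O'\hat\Lambda x^*-f^*)\}^2\le\delta^2, \tag{A.1}$$

$$\frac1T\sum_t\{(v'\hat f_t)^2-R\}_+\le C(R^{-1}+\delta). \tag{A.2}$$

*Proof.* Let $F$ and $\hat F$ have rows $f_t'$ and $\hat f_t'$. Lemma A.1(i) gives $\|F'F/T-I_K\|=O_p(\omega)$. By Weyl's inequality and Assumption 3.2, the $K$th singular value of $X=BF'+U$ is at least $c\sqrt{pT}$ with probability tending to one. On this event $\|\hat\Lambda\|\le C/\sqrt p$.

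Put $H=\hat\Lambda B$. Then $\hat F'=HF'+\hat\Lambda U$, where $\|\hat\Lambda U\|=O_p(\omega\sqrt T)$. Since $\hat F'\hat F=TI_K$, all singular values of $H$ are $1+O_p(\omega)$. Thus $\|H-O\|=O_p(\omega)$. Both parts of (A.1) follow from the identity $\hat\Lambda x-Of=(H-O)f+\hat\Lambda u$.

The left side of (A.2) vanishes for $R>T$, because $|\hat f_t|^2\le T$. For $R\le T$, apply Lemma A.1(i) to $\{(v'f_t)^2-R\}_+$, whose mean is at most $E(v'f_t)^4/R\le C/R$. By (A.1), replacing $f_t$ with $O'\hat f_t$ changes the average by at most $C\delta$. ∎

Both algorithms are equivariant under rotations of $\hat f_t$, and our arguments allow any choice of $M_0$, eigenvectors, and net. We may therefore replace $\hat f_t$ by $O'\hat f_t$ and take $O=I_K$ from now on.

For numbers $a_t\in[0,1]$, we have $a_t^2x^2\le Ra_t^2+(x^2-R)_+$. Taking $R=1/\|a\|_T$ in (A.2) and summing over columns gives, for every $K\times L$ matrix $\Delta$,

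$$\big\|\,a\,|\Delta'\hat f|\,\big\|_T^2\le C(\|a\|_T+\delta)\|\Delta\|_F^2. \tag{A.3}$$

### A.4. Proof of Theorem 3.1

Let $m_\epsilon=E\exp\{\lambda(\epsilon_2-\epsilon_1)/\sqrt h\}$. It is finite, and it is at least one by Jensen's inequality. We first choose the lag weights and $b$ so that, for every fixed $N$, with probability tending to one,

$$\sup\big\{\|\hat S(M)/m_\epsilon-S(M)\|:M\in\mathcal M,\ \operatorname{rank}M\le N\big\}\le\frac1{4\lambda}. \tag{A.4}$$

*Bias.* With the true factors and no clipping, the expectation of $\hat S(M)$ would be $m_\epsilon\sum_jc_jS_j(M)$. By Proposition 2.2, choose the weights so that $\|\sum_jc_jS_j-S\|\le1/(16\lambda)$ on $\mathcal M$. The unclipped $\nu_{tj}$ and the projected increments have fourth moments bounded independently of $K$. By the Cauchy–Schwarz inequality, a large constant $b$ makes the clipping bias at most $1/(16\lambda)$.

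*Sampling error.* Write $M=\Gamma\Gamma'$, where $\Gamma$ is $K\times N$ and $\|\Gamma\|_F^2=\lambda$. In $v'\hat S(M)v$, replace $(v'\hat\eta_{tj})^2$ by its minimum with $4R/h$. We have

$$\{(v'\hat\eta_{tj})^2-4R/h\}_+\le\frac2h\big[\{(v'\hat f_{t+j})^2-R\}_++\{(v'\hat f_t)^2-R\}_+\big].$$

By (A.2), the replacement changes the sample quantity by $O(R^{-1}+\delta)$. It changes the corresponding expectation with the true factors by $O(R^{-1})$. The truncated summand is a bounded Lipschitz function of $(\Gamma'\hat\eta_{tj},v'\hat\eta_{tj})$. For fixed $R$, substituting the true factors therefore costs $O(\delta)$ by (A.1), and Lemma A.1(i) gives uniform convergence in $(\Gamma,v)$. Letting $T\to\infty$ and then $R\to\infty$ proves (A.4).

*Optimization.* Along any segment in $\mathcal M$, parameterized by $[0,1]$, the second derivative of $\Psi$ is at most

$$2\lambda^2e^{2\kappa\lambda/\sqrt h}\sup_vE(v'\eta)^4\le C\lambda^2h^{-2}e^{2\kappa\lambda/\sqrt h}=:A_\Psi.$$

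Let $e_k=\Psi(M_k)-\min_{\mathcal M}\Psi$. All iterates have rank at most $N$. By (A.4), $\lambda v_k'S(M_k)v_k\ge\operatorname{tr}\{S(M_k)M\}-1/2$ for every $M\in\mathcal M$. Convexity and Taylor's theorem give

$$e_{k+1}\le(1-\alpha_k)e_k+\alpha_k/2+\alpha_k^2A_\Psi/2.$$

By induction, $e_k\le1/2+2A_\Psi/(k+2)$ for $k\ge1$. Take $N\ge4A_\Psi$, so that $e_N\le1$, and apply Proposition 2.1. ∎

### A.5. Proof of Theorem 3.2

We use two standard properties of splines (Schumaker 2007). Derivatives of a spline are convex combinations of scaled coefficient differences, so members of $\mathcal G$ and their first two derivatives are bounded by $C$. Also, a quasi-interpolant whose coefficients are fixed finite combinations of grid values approximates a function with bounded derivatives up to order $s$ within $C\ell^s$.

For an orthogonal $L\times L$ matrix $V$, apply the second property to $g(V\cdot)$ times a smooth cutoff that equals one on the ball of radius $\log T$ and vanishes outside the ball of radius $2\log T$. Call the result $g_V$. It lies in $\mathcal G$ if $C_0$ is large enough. By (2.3), with probability tending to one, $\max_t|z_t|\le\log T$, and hence

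$$\max_t|g_V(V'z_t)-g(z_t)|\le\delta\quad\text{for all }V. \tag{A.5}$$

For $\varphi\in\mathcal G$ and a $K\times L$ matrix $W$ of full rank with $\|W\|\le2$, let $P_W$ be the projection onto the columns of $W$, and define

$$d(W)=\|(I-P_W)\Phi\|_F,\qquad e(W,\varphi)=\|\varphi(W'f)-g(z)\|_2,\qquad\hat e(W,\varphi)=\|\varphi(W'\hat f)-g(z)\|_T.$$

**Lemma A.3.** *We have $d(W)\le Ce(W,\varphi)$ and $\|W\nabla\varphi(W'f)-\Phi\nabla g(z)\|_2^2\le Ce(W,\varphi)$.*

*Proof.* Put $\varrho(x)=\varphi(W'x)-g(\Phi'x)$. For a bounded, continuously differentiable function $\chi$ with bounded gradient, integration by parts and Assumption 3.1(ii) give

$$|E\,\chi\,\partial_v\varrho|=|E\,\varrho\,(\partial_v\chi+\chi\,v'\nabla\log\pi)|\le e(W,\varphi)\big(\|\partial_v\chi\|_\infty+\sqrt\kappa\|\chi\|_\infty\big).$$

If $W'v=0$ and $\Phi'v\ne0$, take $\chi(x)=\nabla g(\Phi'x)'\Phi'v/|\Phi'v|$. By (2.2), the left side is at least $|\Phi'v|/\kappa$. This bounds the spectral norm of $(I-P_W)\Phi$, which has rank at most $L$, and proves the first claim.

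For the second claim, take $\chi=\partial_v\varrho$ and sum over an orthonormal basis of the span of $W$ and $\Phi$. ∎

Apply Lemma A.1(ii) to $\varrho$ and $|\nabla\varrho|$, and then use (A.1) and Lemma A.3. With probability tending to one, for all $(W,\varphi)$,

$$d(W)+e(W,\varphi)+\|W\nabla\varphi(W'\hat f)-\Phi\nabla g(z)\|_T^2\le C\{\hat e(W,\varphi)+\delta\}. \tag{A.6}$$

*Step 1: Comparing least squares fits.* Let $\mathcal H$ consist of the vectors with entries

$$m_t=\psi(W'\hat f_t)+\nabla\varphi(W'\hat f_t)'\Delta'\hat f_t,$$

where $W$ is a frame, $\varphi,\psi\in\mathcal G$, and $\|\Delta\|_F\le1$. Given $(F,U)$, this class is fixed. It has $O(K+J)$ parameters, with Lipschitz constants polynomial in $T$. The sub-Gaussian tail bound on a net therefore shows that, with probability tending to one,

$$\Big|\frac1T\sum_t\epsilon_{t+1}\{m_t-g(z_t)\}\Big|\le\delta\|m-g(z)\|_T+\delta^2\quad\text{for all }m\in\mathcal H.$$

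Expanding the squares gives, for $m,\tilde m\in\mathcal H$,

$$\|y-m\|_T^2\le\|y-\tilde m\|_T^2+T^{-1}\quad\Longrightarrow\quad\|m-g(z)\|_T\le\|\tilde m-g(z)\|_T+5\delta. \tag{A.7}$$

In particular, the convex problems need only be solved to accuracy $1/T$. The rest of the proof is deterministic on the events established so far.

*Step 2: The initial frame.* For any frame $W$, the singular value decomposition of $\Phi'W$ gives an orthogonal $V$ with $\|\Phi V-W\|_F\le\sqrt2\,d(W)$. By (A.1), (A.5), and (A.7),

$$\hat e(W,g_V)+\hat e(W,\varphi_W)\le C\{d(W)+\delta\}. \tag{A.8}$$

Together with (A.6) and (A.7), this gives, for frames $W$ and $\tilde W$,

$$\mathrm{RSS}(\tilde W)\le\mathrm{RSS}(W)\quad\Longrightarrow\quad d(\tilde W)+e(\tilde W,\varphi_{\tilde W})\le C\{d(W)+\delta\}. \tag{A.9}$$

By Theorem 3.1, for large $\lambda$ a frame spanning $(I-\Pi_{M_N})\Phi$ has $d\le C\lambda^{-1/2}$. So does its nearest point in the net. By (A.9), $d(W_0)\le C(\lambda^{-1/2}+\delta)\le r_0$ once $\lambda$ and then $T$ are large.

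*Step 3: Contraction.* Write $W=W_k$, $r=r_k$, and $\varphi=\varphi_W$. Suppose that $d(W)\le r$ and $\delta\le r\le1/4$. Let $m(\psi,\Delta)\in\mathcal H$ denote the fit in step (2) of Algorithm 2. We claim that if $\hat e(W,\psi)\le Cr$ and $\|\Delta\|_F\le2r$, then

$$\|\psi((W+\Delta)'\hat f)-m(\psi,\Delta)\|_T\le Cr^{5/4}. \tag{A.10}$$

By Taylor's theorem, the $t$th difference is at most $Ca_t|\Delta'\hat f_t|$ in absolute value, where

$$a_t=\min\big\{1,\ |\nabla\psi(W'\hat f_t)-\nabla\varphi(W'\hat f_t)|+|\Delta'\hat f_t|\big\}.$$

By (A.8), $\hat e(W,\varphi)\le Cr$. Applying (A.6) to both $\varphi$ and $\psi$ gives $\|a\|_T\le Cr^{1/2}$. Now (A.3) proves (A.10).

The pair $(g_V,\Phi V-W)$ from Step 2 is feasible. By (A.8), (A.10), (A.1), and (A.5), its fit is within $C(r^{5/4}+\delta)$ of $g(z)$. By (A.7), the same bound holds for the solution $(\hat\psi,\hat\Delta)$.

The linear term of that solution has norm at most $Cr$, so $\hat e(W,\hat\psi)\le Cr$. A second use of (A.10) gives $\hat e(W+\hat\Delta,\hat\psi)\le C(r^{5/4}+\delta)$. Since $\|\hat\Delta\|\le1/2$, the matrix $W+\hat\Delta$ has full rank. Thus (A.6) yields

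$$d(W_{k+1})\le C_1(r_k^{5/4}+\delta),$$

where $C_1\ge1$ depends only on $(L,s,\kappa)$.

*Step 4: Conclusion.* Choose $\lambda$ large enough for Step 2 and for $C_1r_0^{1/4}\le1/4$. Then $d(W_k)\le r_k$ implies $d(W_{k+1})\le r_{k+1}$ as long as $r_k\ge4C_1\delta$. Since $\delta\ge T^{-1/2}$ for large $T$, some iterate has $d(W_k)\le4C_1\delta$. By (A.9),

$$d(\hat\Phi)+e(\hat\Phi,\hat g)\le C\delta.$$

The first assertion follows from $\|\hat\Phi\hat\Phi'-\Phi\Phi'\|_F=\sqrt2\,d(\hat\Phi)$. The second follows from the second part of (A.1), because $\hat g$ is Lipschitz. ∎

### A.6. Proof of Theorem 4.1

The construction adapts the moment matching of Diakonikolas, Kane, and Stewart (2017). The Hermite calculation follows the one for independent data in Damian et al. (2024).

*A hidden innovation.* Let $\xi=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$ have independent summands. Take $\xi^{(1)}\sim N(0,1/2)$, and let $\xi^{(2)}$ be a sum of $k$ independent uniform variables on $[-a/2,a/2]$. Let $\xi^{(3)}$ be supported on the $k$ Gaussian quadrature nodes for $N(0,1/2)$, with weights such that $\xi^{(2)}+\xi^{(3)}$ has the moments of $N(0,1/2)$ of orders $0,\dots,k-1$.

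These weights solve a linear system that is continuous in $a$. At $a=0$ it is an invertible Vandermonde system, solved by the positive quadrature weights. Hence the weights are positive for some small $a=a(k)\in(0,1]$.

The characteristic function of $\xi$ vanishes to order at least $k$ at every nonzero multiple of $2\pi/a$. Let $\bar\xi=\xi\bmod a$. Comparing Fourier coefficients shows that $\bar\xi$ is uniform and that $E(\xi^j\mid\bar\xi)=E\xi^j$ for $j<k$. These are standard normal moments.

Let $H_j$ be the orthonormal Hermite polynomials, and put $b_j=E[\{E(H_j(\xi)\mid\bar\xi)\}^2]$. Then $b_0=1$ and $b_1=\dots=b_{k-1}=0$. Since $\xi^{(2)}+\xi^{(3)}$ is bounded, the density of $\xi$ is at most a constant $A_k\ge1$ times the standard normal density. Thus $b_j\le A_k$ for all $j$.

*The process.* For iid copies $\xi_u$ and independent standard normal vectors $G_u$, put

$$e_u=\xi_u\theta+(I-\theta\theta')G_u,\qquad f_t=\frac1{\sqrt m}\sum_{u=t-m+1}^te_u,\qquad g(z)=\cos(2\pi\sqrt m\,z/a).$$

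The factors are standardized, sub-Gaussian, and $m$-dependent. Both $e_u$ and $f_t$ have an independent Gaussian summand with covariance at least $I_K/2$. This gives Assumption 3.1(ii). It also gives Condition P with $h=1/m$, because $\eta_t=e_{t+1}-e_{t+1-m}$. Finally, $Eg'(z_t)^2=2\pi^2m/a^2\ge1$, so (2.2) holds.

*The bound.* The targets are functions of the phases $\bar\xi_u$ and the errors alone. We may realize $\mathbb P_0$ by making the $e_u$ standard normal and independent of these variables. Any admissible $Q$ is a polynomial of degree at most $D$ in at most $T+m$ vectors $e_u$, with coefficients that depend on the phases and errors.

For a multi-index $\alpha\in\mathbb N^K$ with $|\alpha|=j$,

$$E_1\{H_\alpha(e_u)\mid\theta,\bar\xi_u\}=(j!/\alpha!)^{1/2}\,\theta^\alpha\,E\{H_j(\xi_u)\mid\bar\xi_u\}.$$

Expand $Q$ in Hermite polynomials and apply the Cauchy–Schwarz inequality and the multinomial theorem. With $\tilde\theta$ an independent copy of $\theta$,

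$$\frac{(E_1Q-E_0Q)^2}{\operatorname{var}_0(Q)}\le\sum_{j=1}^DE(\theta'\tilde\theta)^j\sum_{(j_u):\,\sum_uj_u=j}\ \prod_ub_{j_u}.$$

A nonzero product has at most $j/k$ positive indices $j_u$. There are at most $2^j(T+m)^{j/k}$ such arrays, and each product is at most $A_k^j$. Since $0\le E(\theta'\tilde\theta)^j\le(j/K)^{j/2}$, the right side is at most

$$\sum_{j\ge k}\big\{2A_k(T+m)^{1/k}(D/K)^{1/2}\big\}^j,$$

which tends to zero. ∎
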